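\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}{Example}

\newcommand{\Proj}{\textsf{Project}}
\newcommand{\Rai}{\textsf{Raise}}
\newcommand{\Sweep}{\textsf{Sweep}}
\newcommand{\GAC}{\textsf{GAC}}
\newcommand{\lle}{\preccurlyeq}
\newcommand{\gge}{\succcurlyeq}

\title{Enforcing arc consistency in fair valued CSPs:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Cooper and Schiex showed that a valued CSP over any fair valuation
  structure can be made generalised arc consistent, while preserving
  equivalence, with a polynomial number of operations on valuations.
  Their proof cuts the valuation structure into slices in order to
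  count the absorbing valuations that propagation can produce.

  We give a proof which needs neither the slices nor the count. It
  rests on one observation: an absorbing valuation which bounds the
  latest increases also bounds the increases that they cause. It
  follows that simply repeating all arc consistency operations reaches
  a fixpoint within $m+1$ passes, where $m$ is the number of tuples in
  the non unary constraints. The same observation proves both the
  correctness and the complexity bound of the original queue-based
  algorithm.
\end{abstract}

\section*{Introduction}

In a classical CSP, it is obvious that arc consistency enforcing
stops, since a value can be deleted only once. With soft constraints,
deletions are replaced by changes of cost. A cost may change many
times, in both directions, within an infinite ordered set, and
termination becomes the main thing to prove.

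Building on~\cite{Schiex00}, Cooper and Schiex~\cite{CS} defined
generalised arc consistency for every \emph{fair} valuation structure,
that is, whenever costs have maximal differences. Their main theorem
says that it can be enforced in polynomial time by
equivalence-preserving local operations (Theorems~4.13 and~4.14 in the
arXiv version, whose numbering we follow). For $e$ constraints of
fixed maximum arity $r$ over domains of size $d$, their algorithm
makes $O(e^2d^{2r})$ iterations. The proof has three stages:
\begin{itemize}
\item a structure theory, organised around the Slice Independence
  Theorem, shows that absorbing valuations divide a fair structure
  into independent slices;
\item the structure is replaced by a union of slices which contains
  the costs of the instance, is closed under combination and
  difference, and has few absorbing valuations;
\item the algorithm is shown to be correct, and to raise each tuple to
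  each of these valuations at most once.
\end{itemize}

Later work has varied either the structure or the property to be
enforced. Larrosa~\cite{Larrosa02} gave an $O(ed^3)$ algorithm for the
special case of binary weighted CSPs, and Cooper~\cite{Cooper05}
treated higher orders of consistency over discrete structures.
Bistarelli and Gadducci~\cite{BG06} extended the difference operator
to partial orders. Bova~\cite{Bova08} gave a short analysis over
divisible residuated lattices, but for a property which retains only
the second condition of Definition~\ref{defgac} below. It is the
interaction of the two conditions that makes termination difficult.
For the full theorem, we know of no simpler proof than that
of~\cite{CS}.

In this paper we prove the full theorem without asking which
valuations can occur. We show that, in the course of propagation, the
largest valuation to which a tuple is raised cannot grow from one pass
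to the next. The tuple which receives it is therefore settled for
good, and there are no more productive passes than tuples. This way of
counting is borrowed from shortest path
algorithms~\cite{Bellman58,Dijkstra59}. Our contribution is
Lemma~\ref{ceiling}, which makes it available even though costs are
both accumulated and subtracted.

The whole proof consists of Lemma~\ref{algebra}, Lemma~\ref{ceiling}
and Theorem~\ref{main}. With unit cost operations on valuations, it
gives a total running time of $O(re^2d^{2r})$, whereas each of the
iterations counted in~\cite{CS} may itself scan $d^{r-1}$ tuples or
more. The last two subsections are not needed for this result. They
recover the statements of~\cite{CS} about its own algorithm and about
strictly monotonic operators. We do not consider the results
of~\cite{CS} on optimal closures and directional arc consistency.

\section{Notations and definitions}

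The definitions are those of~\cite{CS}. A \emph{valuation structure}
is a set $E$, totally ordered by $\lle$ with least element $\bot$ and
greatest element $\top$, together with a commutative, associative and
monotonic operator $\oplus$ whose identity is $\bot$. Thus
$\alpha\lle\alpha\oplus\beta$ for all $\alpha,\beta$. A valuation
$\gamma$ is \emph{absorbing} if $\gamma\oplus\gamma=\gamma$; both
$\bot$ and $\top$ are.

\begin{definition}
  A valuation structure is \emph{fair} if, whenever $\beta\lle\alpha$,
  the equation $\delta\oplus\beta=\alpha$ has a greatest solution
  $\delta$. This solution is written $\alpha\ominus\beta$.
\end{definition}

Clearly $\alpha\ominus\beta\lle\alpha$. All valuation structures in
this paper are fair.

A \emph{valued CSP} (VCSP) has finitely many variables $i$, each with
a finite non empty domain $d_i$ and a unary constraint $c_i:d_i\to E$,
possibly constant $\bot$. It also has $e$ non unary constraints
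$c_P:\ell(P)\to E$, where $P$ is a set of variables and
$\ell(P)=\prod_{i\in P}d_i$. The valuation of a complete assignment is
obtained by combining with $\oplus$ the valuations that all the
constraints give it. Two VCSPs are \emph{equivalent} if they agree on
every complete assignment.

A \emph{value} is a pair $(i,a)$ with $a\in d_i$, and its valuation is
$c_i(a)$. A \emph{tuple} is a pair $(P,t)$ with $c_P$ non unary and
$t\in\ell(P)$. Its valuation is $c_P(t)$, and it \emph{contains} the
values $(i,t_i)$, $i\in P$. We put
\[
  u_P(t)=\bigoplus_{i\in P}c_i(t_i),\qquad
  \sigma_P(t)=c_P(t)\oplus u_P(t).
\]

\begin{definition}\label{defgac}
  A fair VCSP is \emph{generalised arc consistent} if every non unary
  constraint $c_P$ satisfies:
  \begin{enumerate}
  \item $c_P(t)=\sigma_P(t)\ominus u_P(t)$ for all $t\in\ell(P)$;
  \item $c_i(a)=\min\{c_i(a)\oplus c_P(t) : t\in\ell(P),\ t_i=a\}$
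    for all $i\in P$, $a\in d_i$.
  \end{enumerate}
\end{definition}

We write $d$ for the largest domain size, $r$ for the largest arity
and $m\leq ed^r$ for the number of tuples. Variables that occur in no
non unary constraint play no role and are ignored. As in~\cite{CS},
reading, comparing, combining or subtracting valuations counts as one
step.

\section{Fair valuation structures}

Write $\sigma^\circ$ for $\sigma\ominus\sigma$, the greatest valuation
that can be combined with $\sigma$ without changing it. The following
lemma is all the algebra we need. Its statements are
in~\cite[Section~4.1]{CS}, and so is the first half of its proof. The
final identity, obtained there through the Slice Independence Theorem,
is checked here directly.

\begin{lemma}\label{algebra}
  In a fair valuation structure:
  \begin{enumerate}
  \item if $\gamma$ is absorbing, then
    $\alpha\oplus\gamma=\max(\alpha,\gamma)$ for all $\alpha$, and
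    $\gamma\ominus\alpha=\gamma$ for all $\alpha\lle\gamma$;
  \item if $\sigma=\alpha\oplus\beta$, then $\sigma^\circ$ is
    absorbing and $\sigma\ominus\beta=\max(\alpha,\sigma^\circ)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  If $\alpha\lle\gamma$, then
  $\gamma\lle\alpha\oplus\gamma\lle\gamma\oplus\gamma=\gamma$, which
  also gives $\gamma\ominus\alpha=\gamma$. If $\alpha\gge\gamma$, then
  $\alpha\oplus\gamma=(\alpha\ominus\gamma)\oplus\gamma\oplus\gamma
  =\alpha$. Since
  $\sigma\oplus\sigma^\circ\oplus\sigma^\circ=\sigma$, the maximality
  of $\sigma^\circ$ makes it absorbing.

  Let $\delta=\sigma\ominus\beta$. From
  $(\alpha\oplus\sigma^\circ)\oplus\beta=\sigma$ we get
  $\delta\gge\alpha\oplus\sigma^\circ$. In particular, we can write
  $\delta=\alpha\oplus\eta$. Then
  $\sigma\oplus\eta=\delta\oplus\beta=\sigma$, so
  $\eta\lle\sigma^\circ$. Hence
  $\delta=\alpha\oplus\sigma^\circ=\max(\alpha,\sigma^\circ)$.
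\end{proof}

\section{Soft arc consistency}

\subsection{Arc consistency operations}

Algorithm~\ref{ops} gives one operation for each condition of
Definition~\ref{defgac}. Both come from~\cite{CS}: \Proj\ is called
\textsf{AC-Project} there, and \textsf{AC-Extend} applies \Rai\ to all
the tuples of a constraint that contain a given value.

\begin{algorithm}[htbp]
  \SetKwFor{Procedure}{Procedure}{}{}
  \Procedure{$\Proj(P,i,a)$}{
    $\beta\gets\min\{c_P(t) : t\in\ell(P),\ t_i=a\}$\;
    \If{$c_i(a)\oplus\beta\succ c_i(a)$}{
      $c_i(a)\gets c_i(a)\oplus\beta$\;
      $c_P(t)\gets c_P(t)\ominus\beta$ for all $t$ with $t_i=a$\;
    }
  }
  \BlankLine
  \Procedure{$\Rai(P,t)$}{
    $c_P(t)\gets\sigma_P(t)\ominus u_P(t)$\;
  }
  \caption{The two arc consistency operations\label{ops}}
\end{algorithm}

By an \emph{operation} we mean one of these procedures with fixed
arguments. It is \emph{idle} if calling it changes nothing. By
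Lemma~\ref{algebra}, the effect of $\Rai(P,t)$ is
\begin{equation}\label{raise}
  c_P(t)\gets\max\bigl(c_P(t),\,\sigma_P(t)^\circ\bigr).
\end{equation}
When the call is not idle, we say that the tuple is \emph{raised}.
Three facts are immediate.
\begin{itemize}
\item[(A)] Operations preserve equivalence. Indeed, $\Proj(P,i,a)$
  preserves $c_i(a)\oplus c_P(t)$ for every $t$ with $t_i=a$, and
  $\Rai(P,t)$ preserves $\sigma_P(t)$.
\item[(B)] A VCSP is generalised arc consistent iff all operations are
  idle.
\item[(C)] The valuation of a value never decreases. That of a tuple
  increases only when the tuple is raised. It is then absorbing, so
  projections leave it unchanged (Lemma~\ref{algebra}) and it never
  decreases again.
\end{itemize}
It remains to reach a state in which all operations are idle. The
difficulty is that each kind of operation can reactivate the other.

\begin{example}
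  Let $E=\{0,\ldots,5\}$ with
  $\alpha\oplus\beta=\min(5,\alpha+\beta)$. Take two variables with
  domain $\{a,b\}$, with $c_1(a)=3$, $c_2(a)=2$, $c_{12}(a,b)=1$ and
  all other valuations $0$. Every projection is idle. However
  $\sigma_{12}(a,a)=5$, so the tuple $(a,a)$ is raised to $5$. A cost
  of $1$ can now be projected onto $(1,a)$. In a larger problem, this
  could cause tuples of other constraints on variable $1$ to be raised
  in turn.
\end{example}

\subsection{A ceiling on propagation}

The \emph{target} of $\Proj(P,i,a)$ is the value $(i,a)$, and its
\emph{sources} are the tuples of $c_P$ that contain this value. The
\emph{target} of $\Rai(P,t)$ is the tuple $(P,t)$, and its
\emph{sources} are the values that this tuple contains. A call which
is not idle strictly increases the valuation of its target.

\begin{lemma}[Ceiling Lemma]\label{ceiling}
  Let $\gamma$ be absorbing. In any sequence of calls on a fair VCSP,
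  consider a call of an operation and the next call of the same
  operation. Suppose that every source whose valuation has undergone
  an increase between them has valuation at most $\gamma$ at the
  second call. Then the second call is idle or gives its target a
  valuation at most $\gamma$.

  In particular (taking $\gamma=\bot$), if no source has undergone an
  increase, then the second call is idle.
\end{lemma}
\begin{proof}
  Consider $\Proj(P,i,a)$, and let $t$ attain the minimum at the first
  call. Whether or not this call is idle, just after it we have
  $c_i(a)\oplus c_P(t)=c_i(a)$. This equation survives when a
  valuation is combined with $c_i(a)$ and when $c_P(t)$ decreases. So
  the second call is idle unless $(P,t)$ has been raised. In that case
  the new minimum $\beta$ satisfies $\beta\lle c_P(t)\lle\gamma$, so
  $c_i(a)\oplus\beta\lle\max(c_i(a),\gamma)$, as required.

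  Now consider $\Rai(P,t)$. Between the two calls, $c_P(t)$ and the
  $c_i(t_i)$ are changed only by projections onto sources. The amount
  $\beta$ moved by such a projection is at most the resulting
  valuation of the source, hence at most $\gamma$. Thus
  $\beta\oplus\gamma=\gamma$, and so
  \[
    (x\oplus\beta)\oplus\gamma=x\oplus\gamma,\qquad
    (x\ominus\beta)\oplus\gamma
      =(x\ominus\beta)\oplus\beta\oplus\gamma=x\oplus\gamma
  \]
  (for $x\gge\beta$ in the second case). Therefore
  $c_P(t)\oplus\gamma$ and $\sigma_P(t)\oplus\gamma$ are constant
  between the calls. As $x\oplus\gamma=\max(x,\gamma)$, each of
  $c_P(t)$ and $\sigma_P(t)$ is itself constant if it ever exceeds
  $\gamma$ during this time.

  If $\sigma_P(t)^\circ\lle\gamma$ at the second call, we are done
  by~(\ref{raise}). Otherwise $\sigma_P(t)\succ\gamma$, so
  $\sigma_P(t)$ has not changed. The first call then left
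  $c_P(t)\gge\sigma_P(t)^\circ\succ\gamma$, so $c_P(t)$ has not
  changed either, and the second call is idle.
\end{proof}

\subsection{Enforcing generalised arc consistency}

We can now analyse the most naive enforcing algorithm
(Algorithm~\ref{sweep}), which is the soft counterpart of
AC-1~\cite{Mackworth77}. A \emph{pass} is one execution of the body of
its loop.

\begin{algorithm}[htbp]
  \Repeat{\textup{no tuple was raised during this pass}}{
    call every operation $\Proj(P,i,a)$ once\;
    call every operation $\Rai(P,t)$ once\;
  }
  \caption{The procedure \Sweep\label{sweep}}
\end{algorithm}

\begin{theorem}\label{main}
  On any fair VCSP, \Sweep\ stops after at most $m+1$ passes with an
  equivalent generalised arc consistent VCSP. Its time complexity is
  $O(rm^2)$, and hence $O(re^2d^{2r})$.
\end{theorem}
\begin{proof}
  If pass $k$ raises some tuple, let $\gamma_k$ be the largest
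  valuation to which it raises one. This valuation is absorbing. By
  the Ceiling Lemma for \Proj, every value which increases in pass
  $k+1$ ends this pass with valuation at most $\gamma_k$. By the
  Ceiling Lemma for \Rai, so does every tuple raised in pass $k+1$.
  Hence
  \[ \gamma_1\gge\gamma_2\gge\gamma_3\gge\cdots \]
  A tuple raised to $\gamma_k$ in pass $k$ cannot decrease, by~(C),
  and is therefore never raised again. So at most $m$ passes raise a
  tuple.

  The last pass ends by finding every \Rai\ idle. Every \Proj\ is then
  idle too, since none of its sources has increased since its last
  call. We conclude by (A) and~(B). A pass spends $O(r)$ steps on each
  tuple.
\end{proof}

\subsection{Enforcing with a queue}

Algorithm~\ref{gac} is the procedure \GAC\ of~\cite{CS} in our
notation. It uses a first-in first-out queue $Q$, initially empty.
Every call which is not idle appends to $Q$ a \emph{record}
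$(z,\alpha)$, made of its target $z$ and the new valuation $\alpha$ of
$z$. The previous argument applies to \GAC, with two generations of
the queue playing the part of one pass.

\begin{algorithm}[htbp]
  \ForEach{\textup{value $(i,a)$ and non unary $c_P$ with $i\in P$}}{
    call $\Rai(P,t)$ for all $t$ with $t_i=a$, then $\Proj(P,i,a)$\;
  }
  \While{$Q\neq\varnothing$}{
    let $(z,\alpha)$ be the first record of $Q$\;
    \If{\textup{the valuation of $z$ is still $\alpha$}}{
      call every operation of which $z$ is a source\;
    }
    remove this record from $Q$\;
  }
  \caption{The procedure \GAC\ of Cooper and Schiex\label{gac}}
\end{algorithm}

\begin{theorem}\label{queue}
  On any fair VCSP, \GAC\ stops with an equivalent generalised arc
  consistent VCSP. It makes $O(rm^2)$ iterations and $O(rm^2)$ calls,
  each call taking $O(r+d^{r-1})$ time.
\end{theorem}
\begin{proof}
  By (C), the latest record of $z$, and no other, carries the current
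  valuation of $z$. If a source of an operation has increased since
  that operation was last called, then the latest record of this
  source is still in $Q$, since processing it would have caused a new
  call. The first loop calls every operation, so the Ceiling Lemma
  applies from then on. It shows that all operations are idle when $Q$
  is empty, which proves correctness. It also shows that in the second
  loop, for $\gamma$ absorbing:
  \begin{itemize}
  \item[$(*)$] as long as all tuple records in $Q$ carry at most
    $\gamma$, so does every new value record; and likewise with tuples
    and values exchanged.
  \end{itemize}

  Let $G_0$ consist of the records created by the first loop, and
  $G_{k+1}$ of those created while $G_k$ is processed. Fix $k$, and
  let $\gamma$ be the largest valuation in a tuple record of
  $G_k\cup G_{k+1}$, or $\bot$ if there is no such record. By $(*)$,
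  the value records of $G_{k+1}$ carry at most $\gamma$. So once $G_k$
  has been processed, every record in $Q$ carries at most $\gamma$,
  and by $(*)$ this remains true for ever. If $\gamma=\bot$, then
  $G_{k+1}$ is empty. Otherwise a tuple raised to $\gamma$ has its
  final record in $G_k\cup G_{k+1}$. This can happen for at most $m$
  of the indices $k=0,2,\ldots,2m$, so $G_{2m+1}$ is empty.

  At most one record of each $z$ in $G_k$ passes the test. Processing
  $G_k$ therefore makes at most two calls for each pair formed by a
  tuple and a value it contains, that is, at most $2rm$ calls. The
  first loop obeys the same bound. Each call creates at most one
  record, and the result follows.
\end{proof}

\subsection{Strictly monotonic operators}

The operator $\oplus$ is \emph{strictly monotonic} if
$\alpha\succ\beta$ and $\gamma\neq\top$ imply
$\alpha\oplus\gamma\succ\beta\oplus\gamma$. In this case, the
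complexity drops to that of classical arc consistency. We include the
argument for completeness; the method is that
of~\cite[Section~4.5]{CS}.

The \emph{underlying CSP} allows exactly the values and tuples whose
valuation is below $\top$. Classical arc consistency deletes a value
when some constraint on its variable has no allowed tuple which
contains it and consists of remaining values, and continues until no
deletion is possible. For fixed $r$, this can be done in $O(ed^r)$
time and $O(ed)$ space~\cite{BRYZ05}.

\begin{theorem}
  A fair VCSP with a strictly monotonic operator can be made
  generalised arc consistent, preserving equivalence, by enforcing
  classical arc consistency on its underlying CSP and then calling
  every projection once. For fixed $r$, this takes $O(ed^r)$ time and
  $O(ed)$ space in addition to the input.
\end{theorem}
\begin{proof}
  Call a value \emph{dead} if it is forbidden or deleted in the
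  underlying CSP. Give the valuation $\top$ to all dead values and to
  all tuples that contain one. This preserves equivalence, since it
  can be done by operations, following the order of the deletions:
  \Rai\ passes $\top$ from a value to the tuples containing it, and
  \Proj\ then passes $\top$ to the next deleted value. Every other
  value now lies in a tuple below $\top$ in each constraint on its
  variable.

  By strict monotonicity, two valuations below $\top$ have a
  combination below $\top$, and $\sigma^\circ=\bot$ for all
  $\sigma\prec\top$. By the first fact and
  $\top\ominus\beta=\top$, the projections do not change which values
  and tuples have valuation $\top$, and at the end $\sigma_P(t)=\top$
  only if $c_P(t)=\top$. By the second fact and~(\ref{raise}), every
  \Rai\ is then idle. Every \Proj\ is idle by the Ceiling Lemma.

  The non unary constraints need not be rewritten. We store the unary
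  valuations and the amount moved by each of the at most $erd$
  projections, which are called in increasing order of $i$. The
  valuation of a tuple is $\top$ if it contains a dead value.
  Otherwise it is recovered from the input by subtracting at most $r$
  stored amounts in that order. The projections read each tuple $r$
  times, which gives the stated bounds.
\end{proof}

\section*{Conclusion}

The polynomial complexity of soft arc consistency in fair VCSPs can be
established without describing the valuation structure. Apart from the
fact that tuples are raised only to absorbing valuations, all that
matters is that moving costs no greater than an absorbing valuation
$\gamma$ has no effect above $\gamma$. With $\gamma=\bot$, the
resulting lemma proves that the enforcing algorithms are correct. With
$\gamma$ the largest valuation recently given to a tuple by \Rai, it
bounds their running time.

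\end{document}
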